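\documentclass[10pt,conference]{IEEEtran}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Esp}{\mathsf{E}}
\newcommand{\Prec}{\mathbf{P}}
\newcommand{\nH}[1]{\Vert #1\Vert_{\mathbf{H}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the approximability of minimum distance precoding:
waterfilling bounds for finite constellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

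\begin{abstract}
The computation of the linear precoder that maximizes the squared minimum
distance over a real vector Gaussian channel is considered. Payar\'o and
Palomar proved this problem NP-hard when the differences of the
constellation are replaced by an unstructured set. We give nearly matching
bounds on its approximability for true constellations with zero mean and
identity covariance, presented as lists of $L$ points. Let $\Gamma(t)$ be
the water level at which the channel, normalized to unit largest gain, has
capacity $\ln t$. For binary constellations of relative distance at least
$1/4$, a random precoder attains the ratio $O(\Gamma(L^2)/\Gamma(L))$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm
attains $c_\eps\Gamma(L^{2-\eps})/\Gamma(L^{1+\eps})$, on any efficiently
computable family of channels. For arbitrary constellations, the
corresponding bounds are $O(\Gamma(L\ln L))$ and
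$c_\eps\Gamma(L^{1-\eps})/\Gamma(L^\eps)$. For square channels whose power
gains differ by a factor at most $\kappa$, the ratio $\kappa+\eps$ is
attainable and the ratio $\kappa-\eps$ is NP-hard.
\end{abstract}

\section{Introduction}

With Gaussian signaling, the design of the transmitter for a linear vector
Gaussian channel reduces to waterfilling \cite{telatar}. With a finite
constellation, the mutual information at high SNR is governed by the minimum
distance between the received points \cite{lozano}, and the best precoder
depends on the geometry of the constellation. An iterative method for the
mutual information was developed in \cite{xiao}, and the minimum distance
precoders for infinite lattice alphabets were characterized in \cite{kap}.
Many other designs are surveyed in \cite{survey}.

In \cite{pp}, Payar\'o and Palomar located the difficulty in the right
singular vectors of the precoder. They proved that the minimum distance
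program, {\tt MaxMinDist}, is NP-hard if the set of differences is replaced
by an unstructured set of vectors. Their reduction uses a channel of rank
one and concerns exact solutions. They announced a proof for difference sets
as work in preparation.

The unstructured rank one program is also known as the furthest hyperplane
problem. It has no polynomial time approximation scheme unless
$\mathrm P=\mathrm{NP}$ \cite{karnin}. In \cite{luo}, semidefinite
relaxation with Gaussian rounding was shown to approximate it within a
factor quadratic in the number of vectors, and rounding to higher rank was
analyzed in \cite{syz}. For a constellation of $L$ points and a channel with
$r$ equal modes, this approach gives a ratio of order $L^{4/r}$. These
results leave open which ratio is best possible for constellations, and how
it depends on the channel.

We answer these questions, up to the losses displayed below, in terms of the
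water level $\Gamma(t)$ at which the capacity equals $\ln t$. For $r$ equal
modes, $\Gamma(t)=t^{2/r}$. The results are the following.
\begin{enumerate}
\item Consider binary constellations with zero mean, identity covariance and
relative Hamming distance at least $1/4$. At unit power, the optimal squared
distance lies between $1/(24\Gamma(L^2))$ and $256/\Gamma(L)$, and a random
precoder reaches the lower bound (Proposition \ref{prp:blind}). Our main
result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio
\[
c_\eps\,\Gamma(L^{2-\eps})/\Gamma(L^{1+\eps})
\]
cannot be attained in polynomial time (Corollary \ref{cor:binary}). The hard
constellations do not depend on the channel, and the constant $c_\eps$ does
not depend on its rank.

\item For arbitrary constellations, we give a randomized algorithm with
ratio $O(\Gamma(L\ln L))$ (Proposition \ref{prp:energy}). For equal modes
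this replaces $L^{4/r}$ by $(L\ln L)^{2/r}$. Under the same complexity
assumption, the ratio $c_\eps\Gamma(L^{1-\eps})/\Gamma(L^\eps)$ cannot be
attained (Corollary \ref{cor:general}).

\item For square channels whose power gains differ by a factor at most
$\kappa>1$, the ratio $\kappa+\eps$ is attainable and $\kappa-\eps$ is
NP-hard (Propositions \ref{prp:sdp} and \ref{prp:kappa}). This reduction is
deterministic. Thus the hardness in \cite{pp} persists for true difference
sets and for channels arbitrarily close to the identity.

\item The ratios in the first two items carry over, up to constant factors,
to the least power at which the mutual information reaches $\ln L-L^{-2}$
(Corollary \ref{cor:mi}).
\end{enumerate}

\emph{Formalism:} A constellation is given as a list of integer points, up
to a common normalizing factor that does not affect any ratio. Running times
are measured in the length of this list and of the channel description. An
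algorithm has ratio $\alpha$ if it returns a feasible point whose value is
within a factor $\alpha$ of the optimum, with constant probability if it is
randomized. Gaussian variables and square roots are computed to polynomially
many bits, which alters our constants by arbitrarily little. We write
$\Vert\cdot\Vert$ for the Euclidean and Frobenius norms and $\mb u_l$ for
the $l$-th coordinate vector.

\section{Signal model}

We use the real model of \cite{pp},
\begin{equation}
\mb y=\mb H\Prec\mb s+\mb z,
\end{equation}
where $\mb z$ is standard Gaussian noise, $\mb H\neq\mb 0$ is the channel,
and $\Prec\in\R^{p\times m}$ is the precoder. The input $\mb s$ is uniform
on a constellation $\mc S\subset\R^m$ with $L\geq2$ points. We call $\mc S$
\emph{white} if $\Esp\,\mb s=\mb 0$ and $\Esp\,\mb s\mb s^\T=\mb I$, in
which case the transmitted power is $\Vert\Prec\Vert^2$. We call it
\emph{binary} if $\mc S\subset\{\pm1\}^m$.

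After a rotation at the transmitter and a change of scale,
\[
\mb H^\T\mb H=\mathsf{diag}(\lambda_1,\ldots,\lambda_p),\quad
1=\lambda_1\geq\cdots\geq\lambda_p\geq0 .
\]
The channel is specified by these power gains, which are rational whenever
they are the input of an algorithm. We put
$\nH{\mb x}^2=\sum_l\lambda_lx_l^2$. The channel is \emph{square} if $p=m$.
A \emph{channel family} is any rule that computes a channel from $(L,m)$ in
time polynomial in $L$ and $m$.

\section{Problem definition and the water level}

For a finite set $\mc E$ of nonzero vectors, the program
{\tt MaxMinDist} at unit power is
\begin{equation}
d^\star(\mc E)=\max_{\Vert\Prec\Vert\leq1}\ \min_{\mb e\in\mc E}\
\nH{\Prec\mb e}^2 .
\end{equation}
When $\mc E$ consists of the differences of distinct points of $\mc S$, we
write $d^\star(\mc S)$, or simply $d^\star$.

\begin{dfn}
For $x>0$, let
\begin{equation}
V(x)=\prod_{l=1}^p\max\{1,x\lambda_l\}^{1/2},
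\end{equation}
so that $\ln V(x)$ is the waterfilling capacity at level $x$. For $t\geq1$,
let $\Gamma(t)$ be the unique $x\geq1$ with $V(x)=t$. Mode $l$ is
\emph{active} at level $x$ if $x\lambda_l>1$.
\end{dfn}

Fix $c\geq1$. The quotient $V(cx)/V(x)$ is nondecreasing in $x$, as one sees
factor by factor. For $x\geq1$ it is at least $\sqrt c$. Consequently,
\begin{equation}\label{eq:growth}
\Gamma(ct)\leq c^2\,\Gamma(t),\qquad c,t\geq1 .
\end{equation}

The first lemma is a standard volume estimate for ellipsoids; see
\cite{dpp} for finer results.

\begin{lem}\label{lem:pack}
Let $w,d>0$ and $\mc B=\{\mb x\in\R^p:\Vert\mb x\Vert^2\leq w\}$.
\begin{enumerate}
\item[(a)] A subset of $\mc B$ whose distinct points satisfy
$\nH{\mb x-\mb x'}^2\geq d$ has at most $V(32w/d)$ points.
\item[(b)] The ball $\mc B$ can be partitioned into at most $V(128w/d)$
cells, within each of which $\nH{\mb x-\mb x'}^2\leq d$.
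\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $k$ be the number of modes with $\lambda_lw\geq d/8$. The other modes
contribute at most $d/2$ to $\nH{\mb x-\mb x'}^2$. If $k=0$, the subset in
(a) therefore has at most one point. Otherwise, the vectors
$(\sqrt{\lambda_l}x_l)_{l\leq k}$ are the centers of disjoint open balls of
radius $\sqrt{d/8}$. They lie in the ellipsoid with semiaxes
$\sqrt{\lambda_lw}\geq\sqrt{d/8}$, so the balls lie in twice this ellipsoid.
By comparing volumes, their number is at most
$\prod_{l\leq k}(32\lambda_lw/d)^{1/2}\leq V(32w/d)$.

For (b), take a maximal subset as in (a) with $d/4$ in place of $d$, and
assign each point of $\mc B$ to a nearest member.
\end{IEEEproof}

Conversely, packings of nearly this size can be built as sums of
independently chosen vectors. The construction combines superposition coding
\cite{cover} with the usual greedy packing argument.

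\begin{lem}\label{lem:super}
Let $N_1,\ldots,N_J\geq2$ be integers with product $M$. There are maps
$\mb f_j:\{1,\ldots,N_j\}\to\R^p$ with
\[
\sum_{j=1}^J\max_i\Vert\mb f_j(i)\Vert^2\leq16^J\,\Gamma(M)
\]
such that the $M$ sums $\sum_j\mb f_j(i_j)$ are at mutual
$\nH{\cdot}$-distance at least $1$.
\end{lem}
\begin{IEEEproof}
Put $x_j=16^j\Gamma(N_1\cdots N_j)$ and $x_0=1$. Suppose that the sums of
the first $j-1$ maps are separated as required and have squared norm at most
$x=x_{j-1}$. Let $z=x_j/16>x$. The monotonicity of $V(cx)/V(x)$, with
$c=16^{j-1}$, gives $V(z)/V(x)\geq N_j$.

Let $k$ modes be active at level $z$, and define
\[
\Vert\mb v\Vert_*^2=\sum_{l\leq k}\min\{\lambda_l,1/x\}\,v_l^2
\leq\min\{\nH{\mb v}^2,\Vert\mb v\Vert^2/x\}.
\]
In $\R^k$, the volume of the Euclidean ball of radius $3\sqrt z$, divided by
that of the $*$-ball of radius $3$, equals
\[
\prod_{l\leq k}\Big(\frac{z\lambda_l}{\max\{1,x\lambda_l\}}\Big)^{1/2}
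=\frac{V(z)}{V(x)}\geq N_j .
\]
Hence the Euclidean ball contains $N_j$ points at mutual $*$-distance at
least $3$. Take them as the values of $\mb f_j$.

Two sums with different last terms are at $*$-distance at least $3-2=1$. Two
sums with the same last term are separated by induction. All sums have norm
at most $3\sqrt z+\sqrt x\leq\sqrt{x_j}$, which completes the induction.
Finally, $\sum_j9x_j/16\leq x_J$.
\end{IEEEproof}

\section{Precoders that can be computed efficiently}

Our first two designs use Gaussian rounding as in \cite{luo,syz}, with the
number of rows chosen by waterfilling.

\begin{lem}\label{lem:round}
Let $t>1$, and let $k$ modes be active at level $\Gamma(t)$. Let
$\mb W\succeq\mb 0$ have trace at most $1$. Draw the first $k$ rows of
$\Prec$ independently from $\mc N(\mb 0,\mb W/k)$ and set the others to
zero. Then $\Vert\Prec\Vert^2\leq2$ with probability at least $1/2$, and,
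for $\tau>0$,
\[
\Pr\{\nH{\Prec\mb e}^2\leq\tau\}\leq\frac1t
\Big(\frac{3\Gamma(t)\tau}{\mb e^\T\mb W\mb e}\Big)^{k/2}.
\]
\end{lem}
\begin{IEEEproof}
The first claim is Markov's inequality. Let $w=\mb e^\T\mb W\mb e>0$. Since
$\Gamma(t)^k\lambda_1\cdots\lambda_k=t^2$, the density of
$(\sqrt{\lambda_l}[\Prec\mb e]_l)_{l\leq k}$ is at most
$t^{-1}(k\Gamma(t)/(2\pi w))^{k/2}$. A ball of radius $\sqrt\tau$ in $\R^k$
has volume at most $(6\pi\tau/k)^{k/2}$.
\end{IEEEproof}

\subsection{Separated constellations}

We say that $\mc S$ is $\delta$-separated if
$\Vert\mb s-\mb s'\Vert^2\geq\delta m$ for all distinct points. A binary
constellation of relative Hamming distance at least $1/4$ is $1$-separated.

\begin{prp}\label{prp:blind}
Every white $\delta$-separated constellation satisfies, on every channel,
\begin{equation}\label{eq:range}
\frac{\delta}{24\,\Gamma(L^2)}\leq d^\star\leq\frac{256}{\Gamma(L)} .
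\end{equation}
The lower bound is reached with probability at least $1/4$ by a random
precoder whose law depends only on $L$, $m$ and the channel.
\end{prp}
\begin{IEEEproof}
If $\Vert\Prec\Vert\leq1$, then $\Esp\Vert\Prec\mb s\Vert^2\leq1$, so more
than $L/2$ points have $\Vert\Prec\mb s\Vert^2\leq2$. Lemma
\ref{lem:pack}(a) and \eqref{eq:growth} give
$64/d^\star\geq\Gamma(L/2)\geq\Gamma(L)/4$.

Now apply Lemma \ref{lem:round} with $\mb W=\mb I/m$, $t=2L^2$ and
$\tau=\delta/(3\Gamma(t))$. The probability that some pair is received at
squared distance at most $\tau$ is at most $1/4$. With probability at least
$1/4$, the normalized precoder thus has value at least
$\tau/2\geq\delta/(24\Gamma(L^2))$.
\end{IEEEproof}

\subsection{Arbitrary constellations}

In general $\mb W$ must be adapted to $\mc S$. The standard relaxation
treats all differences as if they could be equally short, whereas Lemma
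\ref{lem:pack} limits the number of near neighbors of each point. We exploit
this by minimizing a sum of inverse powers of distances. Spreading
properties were combined with random projection in a related way for graph
layout problems \cite{bkrv}.

\begin{prp}\label{prp:energy}
There is a randomized polynomial time algorithm for {\tt MaxMinDist} with
ratio $O(\Gamma(L\ln L))$ on all constellations and all channels. The
implied constant is absolute.
\end{prp}
\begin{IEEEproof}
Let $t=2L\lceil\ln L\rceil$, let $k$ modes be active at level $\Gamma(t)$,
and define
\[
F(\mb W)=\sum_{\{\mb s,\mb s'\}}
\big((\mb s-\mb s')^\T\mb W(\mb s-\mb s')\big)^{-k/2},
\]
where the sum runs over unordered pairs of distinct points.

Let $\Prec^\star$ be optimal. Fix $\mb s$ and sort the numbers
$\Vert\Prec^\star(\mb s'-\mb s)\Vert^2$ as $0=w_1<w_2\leq\cdots\leq w_L$.
For $j\geq2$, Lemma \ref{lem:pack}(a) gives $32w_j/d^\star\geq\Gamma(j)$. At
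most $k$ modes are active at level $\Gamma(j)$, so
\[
j=V(\Gamma(j))\leq\Gamma(j)^{k/2}\leq(32w_j/d^\star)^{k/2}.
\]
Summing $w_j^{-k/2}$ over $j\geq2$ and then over $\mb s$ yields
\[
F(\Prec^{\star\T}\Prec^\star)\leq(t/4)\,(32/d^\star)^{k/2}.
\]

The function $F^{-2/k}$, set to zero where $F=\infty$, is concave on
$\{\mb W\succeq\mb 0,\ \Tr\,\mb W\leq1\}$. It is $1$-Lipschitz in the
maximum norm of the vector of squared distances. For integer points its
value at $\mb I/m$ is at least $1/(mL^4)$. The ellipsoid method \cite{gls}
therefore maximizes it within a factor $2$ in polynomial time, and returns
$\mb W$ with $F(\mb W)\leq(t/4)(64/d^\star)^{k/2}$.

Round $\mb W$ as in Lemma \ref{lem:round}. For
$\tau=d^\star/(192\Gamma(t))$, some pair is received at squared distance at
most $\tau$ with probability at most
$t^{-1}(3\Gamma(t)\tau)^{k/2}F(\mb W)\leq1/4$. With probability at least
$1/4$, the normalized precoder has value at least
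$d^\star/(384\Gamma(t))$. The claim follows from \eqref{eq:growth}.
\end{IEEEproof}

\subsection{Well conditioned channels}

For a square channel, one can simply design the precoder for the identity
channel.

\begin{prp}\label{prp:sdp}
Fix $\kappa\geq1$ and $\eps>0$. On square channels with
$\lambda_m\geq1/\kappa$, the ratio $\kappa+\eps$ is attainable in
deterministic polynomial time.
\end{prp}
\begin{IEEEproof}
The semidefinite program that maximizes $\min_{\mb e}\mb e^\T\mb W\mb e$
subject to $\mb W\succeq\mb 0$ and $\Tr\,\mb W\leq1$ has value at least
$d^\star$. Solve it to sufficient accuracy and take $\Prec=\mb W^{1/2}$.
Then $\nH{\Prec\mb e}^2\geq\mb e^\T\mb W\mb e/\kappa$.
\end{IEEEproof}

\section{Hardness of approximation}

We now show that each of these three designs is nearly best possible for its
class of inputs.

\subsection{Auxiliary programs and known results}

The input to ${\tt GapColoring}_\eta$ is a graph on $N$ vertices. In the
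\emph{yes} case it has a proper coloring with at most $N^\eta$ colors. In
the \emph{no} case every independent set has at most $N^\eta$ vertices.

\begin{lem}[\cite{fk}]\label{lem:fk}
For every fixed $\eta\in(0,1/2)$, no randomized polynomial time algorithm
distinguishes the two cases unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lem}

We may assume that $N$ is a large power of two. Indeed, start from $\eta/2$
and give some vertices one nonadjacent copy each. This preserves the
chromatic number and at most doubles the independence number.

The input to {\tt SmoothLabelCover} is a regular graph, a label set
$\{1,\ldots,D\}$, and, for each edge $vw$, two maps $\psi_{vw},\psi_{wv}$
from the labels to a common finite set. A labeling $\ell$ of the vertices
satisfies $vw$ if $\psi_{vw}(\ell(v))=\psi_{wv}(\ell(w))$.

\begin{lem}[\cite{grsw}; Theorem 2.1 of \cite{brs}]\label{lem:slc}
For all $\zeta,\gamma>0$ there are constants $D=D(\zeta,\gamma)$ and
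$\Delta=\Delta(\zeta)$ such that it is NP-hard to distinguish instances
where some labeling satisfies all edges from instances where every labeling
satisfies less than a fraction $\zeta$ of them. The instances have the
following properties.
\begin{enumerate}
\item[(a)] For every $v$ and all labels $i\neq j$, the equality
$\psi_{vw}(i)=\psi_{vw}(j)$ holds for at most a fraction $\gamma$ of the
edges at $v$.
\item[(b)] Every fiber of every map has at most $\Delta$ labels.
\item[(c)] A set containing a fraction $\xi$ of the vertices spans at least
a fraction $\xi^2/2$ of the edges.
\end{enumerate}
\end{lem}

We also use two standard facts. First, halfspaces cut at most $(n+1)^{k+1}$
distinct subsets from $n$ points of $\R^k$ \cite{sauer}. Second, when balls
are thrown independently into bins, with arbitrary laws, the indicators of
the events ``ball $b$ is in bin $C$'' are negatively associated \cite{dr}.
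Thus, for nonnegative nonincreasing functions of disjoint sets of these
indicators, the mean of the product is at most the product of the means.

\subsection{Reduction of {\tt GapColoring} to {\tt MaxMinDist}}

Fix an integer $T>14$ and put
\[
\eta=7/T,\qquad J=2T+5,\qquad K=4J .
\]
We take $N$ large in terms of $T$ and identify the vertices with the field
$\F$ of order $N$. Choose distinct nonzero
$\omega_1,\ldots,\omega_K\in\F$ and define
\[
\mc U_i=\big\{(x\omega_j^{2i}+y\omega_j^{2i+1})_{j=1}^K:x,y\in\F\big\},
\qquad i=0,1 .
\]
Let $\phi:\F\to\{\pm1\}^{N-1}$ list the nontrivial additive characters of
$\F$; this is the Hadamard code without its constant coordinate. We apply
$\phi$ to words in $\F^K$ symbol by symbol, so that $m=K(N-1)$.

The reduction is Algorithm \ref{alg:code}. Each payload $b$ is shared by two
words, which also carry tuples of vertices. A coloring tells these two words
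apart at little cost. In the \emph{no} case, a precoder that resolves far
fewer than $L^2$ cells either confuses two such words or suffers a birthday
collision between different payloads. The latter is the quadratic threshold
familiar from perfect hashing \cite{fks}. The shifts by $\mc U_i$ make the
constellation white, and the symbols $c,c'$ give it a large Hamming
distance.

\begin{algorithm}[t]
\caption{Reduction of {\tt GapColoring} to {\tt MaxMinDist}}
\label{alg:code}
\begin{algorithmic}[1]
\REQUIRE A graph with vertex set $\F$.
\ENSURE A binary constellation $\mc S$ and a set $\mc E_0$ of its
differences.
\FOR{each $b\in\F^T$}
\STATE Draw $a,a'\in\F^T$ and $c,c'\in\F^{3J}$ uniformly and independently.
\STATE Set $h_b=0$ if $a_ja'_j$ is an edge for some $j$, and $h_b=1$
otherwise.
\STATE Set $w_{b0}=(0,0,0,0,0,b,a,c)$.
\STATE Set $w_{b1}=(0,0,0,0,h_b,b,a',c')$.
\ENDFOR
\STATE $\mc S=\{\phi(w_{bi}+u):b\in\F^T,\ i\in\{0,1\},\ u\in\mc U_i\}$.
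\STATE $\mc E_0=\{\phi(w_{b0})-\phi(w_{b1}):h_b=0\}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:code}
The constellation $\mc S$ is white and has $L=2N^{T+2}$ points. Its relative
Hamming distance is at least $1/4$ with probability $1-o(1)$. If two of its
words agree in the first $T+5$ symbols, then they are $w_{b0}$ and $w_{b1}$
for some $b$ with $h_b=0$.
\end{lem}
\begin{IEEEproof}
Suppose that $w_{bi}+u$ and $w_{b'i'}+u'$ agree in the first $T+5$ symbols
and that $(b,i,u)\neq(b',i',u')$. The word $u-u'$ lists the values of a
polynomial of degree at most three that has four roots, so $u=u'$. Then
$b=b'$, hence $i\neq i'$ and $u\in\mc U_0\cap\mc U_1=\{0\}$. The fifth
symbol gives $h_b=0$. This proves the last claim. Since $h_b=0$ implies
$a\neq a'$, all $2N^{T+2}$ words are distinct.

For $u$ uniform on $\mc U_i$, any two symbols of $w_{bi}+u$ are independent
and uniform. Orthogonality of characters shows that each set
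$\phi(w_{bi}+\mc U_i)$ is white, and so is their union.

Two words with the same $(b,i)$ agree in at most one symbol. Two words with
different $(b,i)$ agree in at least $J$ of their last $3J$ symbols with
probability at most $2^{3J}N^{-J}$. There are fewer than $2N^{J-1}$ pairs.
With probability $1-O(1/N)$, any two words therefore differ in at least
$2J=K/2$ symbols. Each differing symbol changes $N/2$ bits.
\end{IEEEproof}

\begin{lem}\label{lem:yes}
In the \emph{yes} case, every output satisfies, on every channel,
\[
d^\star(\mc S)\geq\frac{16^{-J}}{\Gamma(N^{T+12})},\qquad
d^\star(\mc E_0)\geq\frac{16^{-T}}{\Gamma(N^7)},
\]
where the second bound applies if $\mc E_0$ is nonempty.
\end{lem}
\begin{IEEEproof}
Fix a proper coloring with $q=\lfloor N^\eta\rfloor$ colors, so that
$q^T\leq N^7$. Describe each word by its first $T+5$ symbols and by the
colors of its next $T$ symbols. By Lemma \ref{lem:code}, distinct words of
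the constellation have distinct descriptions.

Apply Lemma \ref{lem:super} to $T+5$ alphabets of size $N$ and $T$ alphabets
of size $q$. Composing with the coloring where needed, we obtain maps
$\mb g_j:\F\to\R^p$ for $j\leq J$, whose sums separate the words by distance
at least $1$. Put $\mb g_j=\mb 0$ for $j>J$.

Let the $j$-th block of columns of $\Prec$ be
$\Prec_j=\Esp\{\mb g_j(x)\phi(x)^\T\}$, with $x$ uniform on $\F$. Fourier
inversion and Parseval's identity give
\[
\Prec_j\phi(x)=\mb g_j(x)-\Esp\,\mb g_j,\qquad
\Vert\Prec_j\Vert\leq\max_x\Vert\mb g_j(x)\Vert .
\]
Thus $\Prec$ has minimum distance at least $1$ and power at most
$16^J\Gamma(N^{T+12})$. For $\mc E_0$, repeat the argument with only the $T$
colors.
\end{IEEEproof}

\begin{lem}\label{lem:no}
In the \emph{no} case, with probability $1-o(1)$, the set $\mc E_0$ is
nonempty and, simultaneously on all channels,
\[
d^\star(\mc S)\leq\frac{256}{\Gamma(N^{2T-8})},\qquad
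d^\star(\mc E_0)\leq\frac{256}{\Gamma(N^{T-8})}.
\]
\end{lem}
\begin{IEEEproof}
Put $B=N^T$, and let $M$ be either $N^{2T-8}$ or $N^{T-8}$. First fix a
channel and a precoder with $\Vert\Prec\Vert\leq1$. Call two words
$w,w'\in\F^K$ \emph{close} if
\begin{equation}\label{eq:close}
\nH{\Prec(\phi(w)-\phi(w'))}^2\leq256/\Gamma(M).
\end{equation}

\emph{Cells.} For $w=(0,0,0,0,0,b,a,c)$, let $\mb x(b,a,c)$ be
$\Prec\phi(w)$ with the contribution of the first five symbols removed. For
uniform $(b,a,c)$ we have $\Esp\Vert\mb x\Vert^2\leq1$. By Lemma
\ref{lem:pack}(b), the ball $\Vert\mb x\Vert^2\leq2$ splits into at most $M$
cells such that words mapped to the same cell are close. Let $\pi_{bC}$ be
the probability, over $(a,c)$, that $\mb x(b,a,c)$ lies in the cell $C$.
Markov's inequality gives $\sum_{b,C}\pi_{bC}\geq B/2$.

Call $(b,C)$ \emph{heavy} if $\pi_{bC}\geq\theta:=2N^{7-T}$, and
\emph{light} otherwise. One of these two classes has total weight at least
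$B/4$.

\emph{Heavy weight at least $B/4$.} Fix a heavy pair $(b,C)$. Let $A_j$ be
the set of vertices $v$ with
\[
\Pr\{a_j=v\mid\mb x(b,a,c)\in C\}\geq1/(2TN).
\]
Conditionally on the cell, $a$ lies in $\prod_jA_j$ with probability greater
than $1/2$. Hence $\prod_j|A_j|>B\theta/2=N^{\eta T}$. Some $A_j$ thus has
more than $N^\eta$ vertices and contains an edge.

It follows that, with probability at least $\pi_{bC}^2/(2TN)^2$, both
samples drawn for $b$ are mapped to $C$ and $h_b=0$. These events are
disjoint for different $C$ and the same $b$, and they are independent across
$b$. Their probabilities add up to at least
\[
\frac{\theta B/4}{(2TN)^2}=\frac{N^5}{8T^2}.
\]
Except with probability $\exp(-N^5/(8T^2))$, some vector of $\mc E_0$
therefore comes from a close pair.

\emph{Light weight at least $B/4$.} This cannot occur for $M=N^{T-8}$, since
the light weight is then at most $BM\theta=2B/N$. So let $M=N^{2T-8}$, and
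put $\mu=B/(32M)=N^{8-T}/32$. We have $\theta\leq\mu\leq1$.

Within each cell, collect the light pairs greedily into groups of weight in
$[\mu,2\mu)$, and match the groups two by two. The unmatched weight is below
$3\mu$ per cell. The total light weight is at least $8\mu M$, and each match
weighs less than $4\mu$. Hence there are at least $M$ matches.

Call a group \emph{occupied} if it contains a pair $(b,C)$ such that
$w_{b0}$ is mapped to $C$. The two groups of a match involve different
payloads. Both are therefore occupied with probability at least
$(1-\exp(-\mu))^2\geq\mu^2/4$, and in that event two distinct words of the
constellation are close. By negative association, the probability that this
happens for no match is at most
\[
\exp(-M\mu^2/4)=\exp(-N^8/4096).
\]

\emph{All precoders and channels.} Condition \eqref{eq:close} has the form
$\Tr(\mb A\mb e\mb e^\T)\leq1$, where $\mb e=\phi(w)-\phi(w')$ and $\mb A$
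is an $m\times m$ matrix. As the channel and the precoder vary, the number
of different closeness relations on $\F^K$ is thus at most
\[
(N^{2K}+1)^{m^2+1}=\exp(O(N^2\ln N)).
\]
Before drawing the words, choose one channel and precoder for each relation.
A union bound over these representatives and over the two values of $M$
completes the proof.
\end{IEEEproof}

\begin{prp}\label{prp:gap}
Let $0<\eps<1$ and fix $T>14/\eps$. Algorithm \ref{alg:code} runs in
polynomial time. With probability $1-o(1)$, it returns a white binary
constellation of relative distance at least $1/4$ such that, on all
channels,
\begin{align*}
d^\star&\geq16^{-J}/\Gamma(L^{1+\eps})&&\text{in the \emph{yes} case},\\
d^\star&\leq256/\Gamma(L^{2-\eps})&&\text{in the \emph{no} case}.
\end{align*}
\end{prp}
\begin{IEEEproof}
Since $N^{T+2}\leq L\leq N^{T+3}$, we have $N^{T+12}\leq L^{1+\eps}$ and
$N^{2T-8}\geq L^{2-\eps}$. Now apply Lemmas \ref{lem:code}--\ref{lem:no}.
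\end{IEEEproof}

\begin{cor}\label{cor:binary}
For each $\eps\in(0,1)$ there is $c_\eps>0$ with the following property.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no channel family on
which a randomized polynomial time algorithm has ratio
\[
c_\eps\,\Gamma(L^{2-\eps})/\Gamma(L^{1+\eps})
\]
for all white binary constellations of relative distance at least $1/4$.
\end{cor}
\begin{IEEEproof}
Take $c_\eps=16^{-J}/512$. In the \emph{yes} case, such an algorithm returns
a precoder whose value is at least twice the bound for the \emph{no} case.
This value can be computed in polynomial time, so Lemma \ref{lem:fk}
applies.
\end{IEEEproof}

\begin{rem}
Proposition \ref{prp:gap} nearly reaches both ends of \eqref{eq:range}. The
power needed for unit minimum distance is set, up to $\eps$, by the water
level for rate $\ln L$ in one case and for rate $2\ln L$ in the other. Up to
this loss and a constant factor, no efficient choice of right singular
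vectors has a better worst case ratio than the random choice in Proposition
\ref{prp:blind}.
\end{rem}

\subsection{Reduction of unstructured sets to constellations}

Algorithm \ref{alg:lift} turns a list of vectors into the only relevant
differences of a constellation. The list may contain repetitions. We put
$L=4nm^2$ and $\beta=\xi/(mRL)$, where $R$ is an integer upper bound on the
norms of the input vectors.

\begin{algorithm}[t]
\caption{Reduction of a set $\mc E$ to a constellation}
\label{alg:lift}
\begin{algorithmic}[1]
\REQUIRE A list $\mc E$ of $n$ nonzero vectors of $\mathbb Z^m$ and a
rational $\xi\in(0,1/4)$.
\ENSURE A constellation $\mc S'$ with $L$ points.
\STATE For each $\mb e$ in the list, form $m^2$ vectors: $\mb e$ itself,
marked as \emph{original}, the vectors $e_i\mb u_j-e_j\mb u_i$ for $i<j$,
and copies of $\mb 0$.
\STATE Set $A=\lceil38RL^2/\beta\rceil$.
\STATE Assign to each of these $nm^2$ vectors $\mb v$ a different anchor
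$\mb a=At\,\mb u_l$, with integers $3nm<t\leq4nm$ and $1\leq l\leq m$.
\STATE If $\mb v$ is original, output $\pm(5\mb a+5\mb v)$ and
$\pm(5\mb a-5\mb v)$.
\STATE Otherwise, output $\pm(7\mb a+\mb v)$ and $\pm(\mb a-7\mb v)$.
\end{algorithmic}
\end{algorithm}

\begin{prp}\label{prp:lift}
Algorithm \ref{alg:lift} runs in deterministic polynomial time. Its output
has $L$ distinct points and is white up to a common scale factor. On every
channel,
\[
100(1-4\xi)\,d^\star(\mc E)\leq d^\star(\mc S')\leq100\,d^\star(\mc E).
\]
\end{prp}
\begin{IEEEproof}
The outer products of each quadruple add up to
$100(\mb a\mb a^\T+\mb v\mb v^\T)$. By Lagrange's identity, the vectors
formed from one $\mb e$ satisfy
$\sum\mb v\mb v^\T=\Vert\mb e\Vert^2\mb I$. The sum $\sum\mb a\mb a^\T$ is
also a multiple of $\mb I$, and $\mc S'=-\mc S'$. This proves whiteness up
to scale.

Each point lies within $7R$ of its \emph{center}, which is $\pm\mb a$,
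$\pm5\mb a$ or $\pm7\mb a$. The ranges of $t$, $5t$ and $7t$ are disjoint.
Two points thus share a center only if they come from one original vector
$\mb e$, and then they differ by $\pm10\mb e$. As $A>14R$, all points are
distinct. Every $10\mb e$ is a difference of $\mc S'$, which gives the upper
bound.

For the lower bound we use the following observation. Given $\mb p\in\R^m$,
$\beta'>0$, and fewer than $Q$ nonzero integer vectors $\mb w$, there is
$\mb h\in[-\beta',\beta']^m$ with $|(\mb p+\mb h)^\T\mb w|\geq\beta'/Q$ for
all of them. Indeed, a uniform $\mb h$ violates each condition with
probability at most $1/Q$.

Write $d=d^\star(\mc E)$. The observation with $\mb p=\mb 0$, $\beta'=1/m$
and $Q=2n$ shows that $\sqrt d\geq1/L$. Clearly $\sqrt d\leq R$. Next let
$\mb p^\T$ be the first row of an optimal precoder for $\mc E$. Apply the
observation with $\beta'=\beta$ and $Q=L^2$ to the differences of distinct
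centers divided by $A$, and add $\mb h^\T$ to that row.

Since $\Vert\mb h\Vert\leq\xi/(RL)$, the new precoder has norm at most
$1+\xi\leq2$. Points with the same center are received at distance at least
$10(\sqrt d-\xi/L)\geq10(1-\xi)\sqrt d$. For all other pairs, the first mode
alone gives a distance of at least $A\beta/L^2-28R\geq10\sqrt d$. After
normalization the value is at least
$100d(1-\xi)^2/(1+\xi)^2\geq100d(1-4\xi)$.
\end{IEEEproof}

\begin{cor}\label{cor:general}
For each $\eps\in(0,1)$ there is $c_\eps>0$ with the following property.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no channel family on
which a randomized polynomial time algorithm has ratio
$c_\eps\Gamma(L^{1-\eps})/\Gamma(L^\eps)$ for all white constellations.
\end{cor}
\begin{IEEEproof}
Run Algorithm \ref{alg:code} with $T>14/\eps$. If $\mc E_0$ is empty, answer
\emph{yes}. Otherwise, repeat vectors of $\mc E_0$ to obtain a list of
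length $N^T$, and run Algorithm \ref{alg:lift} with $\xi=1/8$. The resulting
size satisfies $N^T\leq L\leq N^{T+3}$, so $N^7\leq L^\eps$ and
$N^{T-8}\geq L^{1-\eps}$. By Lemmas \ref{lem:yes} and \ref{lem:no}, the
optimum is at least $50\cdot16^{-T}/\Gamma(L^\eps)$ in the \emph{yes} case
and, with probability $1-o(1)$, at most $25600/\Gamma(L^{1-\eps})$ in the
\emph{no} case. Conclude as in Corollary \ref{cor:binary}.
\end{IEEEproof}

\begin{rem}
By \eqref{eq:growth}, the bounds in Corollaries \ref{cor:binary} and
\ref{cor:general} are within a factor $O(L^{4\eps})$ of
$\Gamma(L^2)/\Gamma(L)$ and $\Gamma(L)$, respectively. For $r$ equal modes
both bounds equal $c_\eps L^{(2-4\eps)/r}$, uniformly in $r$. For unequal
modes the two classes can behave differently. With the gains $(1,L^{-2})$,
for example, $\Gamma(L^2)/\Gamma(L)=L$ and $\Gamma(L)=L^2$.
\end{rem}

\subsection{Reduction of {\tt SmoothLabelCover} to {\tt MaxMinDist}}

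The preceding reductions lose constant factors, so they say nothing about
nearly flat square channels. For these we use the subspace construction of
\cite{grsw,brs}. Given an instance with $n$ vertices, put $m=nD$ and write
$\mb x=(\mb x_v)_v$ with $\mb x_v\in\R^D$. Let $\mc X$ be the subspace
defined by
\[
\sum_{i\in\psi_{vw}^{-1}(j)}x_{v,i}=\sum_{i\in\psi_{wv}^{-1}(j)}x_{w,i}
\quad\text{for all edges $vw$ and all $j$}.
\]
The next lemma is the decoding argument of \cite[Sec.~3.3]{brs}, with the
parameters that we need.

\begin{lem}\label{lem:decode}
Let $0<\xi<1/2$, $\zeta=\xi^6/256$ and $\gamma=\xi^6/(4096\Delta^4)$.
Suppose that every labeling satisfies less than a fraction $\zeta$ of the
edges. Then, for each $\mb x\in\mc X$, fewer than $\xi n$ vertices satisfy
both $\Vert\mb x_v\Vert^2\leq2$ and $\Vert\mb x_v\Vert_\infty>\xi$.
\end{lem}
\begin{IEEEproof}
Suppose that at least $\xi n$ vertices do. For each of them, the set
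$A_v=\{i:|x_{v,i}|\geq\xi/(4\Delta)\}$ has at most $32\Delta^2/\xi^2$
labels. By Lemma \ref{lem:slc}(a), $\psi_{vw}$ fails to be injective on
$A_v$ for at most a fraction $\xi^2/8$ of the edges at $v$. By regularity
and (c), at least a fraction $\xi^2/4$ of all edges join two such vertices
and have both maps injective on these sets.

On such an edge $vw$, take a label with $|x_{v,i}|>\xi$. By (b), the sum
over its fiber has modulus greater than $3\xi/4$. The corresponding fiber at
$w$ meets $A_w$ at most once, so it contains an entry of modulus greater
than $\xi/2$. Each of our vertices has at most $8/\xi^2$ entries of that
size. Choosing one of them at random as its label satisfies an expected
fraction at least $(\xi^2/4)(\xi^2/8)^2=\zeta$ of the edges, a
contradiction.
\end{IEEEproof}

\begin{prp}\label{prp:kappa}
Fix a rational $\kappa>1$ and $0<\eps\leq\kappa-1$. It is NP-hard to
approximate {\tt MaxMinDist} with ratio $\kappa-\eps$ for white
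constellations on the square channel with gains
$(1,1/\kappa,\ldots,1/\kappa)$.
\end{prp}
\begin{IEEEproof}
Fix a large integer $g$, put $\xi=g^{-2}$, and choose $\zeta,\gamma$ as in
Lemma \ref{lem:decode}. Let $\mb\Pi$ be the orthogonal projector onto
$\mc X$. It is rational and computable in polynomial time. For each vertex
$v$ and each $\boldsymbol\sigma\in\{\pm1\}^D$, place $\boldsymbol\sigma$ in
block $v$ and zeros elsewhere, and apply $\mb\Pi$. Let $\mc E$ be the list
of these $2^Dn$ vectors.

If a labeling $\ell$ satisfies all edges, then
$(\mb u_{\ell(v)}/\sqrt n)_v$ is a unit vector of $\mc X$. Using it as the
first row of the precoder gives $d^\star(\mc E)\geq1/n$. In particular, an
instance for which $\mc E$ contains $\mb 0$ can be rejected at once.

Suppose now that every labeling satisfies less than a fraction $\zeta$ of
the edges. Let $\Vert\Prec\Vert\leq1$, and split $\sqrt n\,\Prec\mb\Pi$ into
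column blocks $\mb Z_v$. Its first row is a vector $\mb x\in\mc X$. The
average of $\Vert\mb Z_v\Vert^2$ is at most $1$, so at least $\xi n$
vertices have $\Vert\mb Z_v\Vert^2\leq1/(1-\xi)\leq2$. By Lemma
\ref{lem:decode}, one of them has $\Vert\mb x_v\Vert_\infty\leq\xi$.

Sort the labels of this vertex by decreasing $|x_{v,i}|$ and cut them into
consecutive groups of $2g$, leaving fewer than $2g$ labels over.
Independently in each group, choose a uniform pattern of $g$ plus signs and
$g$ minus signs. Give the remaining labels independent uniform signs.
Reverse the sign wherever $x_{v,i}<0$, and call the result
$\boldsymbol\sigma$. Then
\[
\Esp\,\boldsymbol\sigma\boldsymbol\sigma^\T\preceq\frac{2g}{2g-1}\,\mb I,
\qquad|\mb x_v^\T\boldsymbol\sigma|\leq3g\xi .
\]
The first bound holds because, before the reversal, two signs in a group
have correlation $-1/(2g-1)$. For the second, each group contributes at most
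$g$ times the range of its moduli, these ranges add up to at most $\xi$, and
the remaining labels contribute at most $2g\xi$.

On the given channel,
$\nH{\mb Z_v\boldsymbol\sigma}^2\leq(\mb x_v^\T\boldsymbol\sigma)^2
+\Vert\mb Z_v\boldsymbol\sigma\Vert^2/\kappa$. Taking expectations gives
\[
n\,d^\star(\mc E)\leq\frac9{g^2}+\frac{2g}{(2g-1)(1-g^{-2})\,\kappa},
\]
which tends to $1/\kappa$ as $g\to\infty$. Clear the denominators of $\mc E$
and apply Proposition \ref{prp:lift} with the same $\xi$. For large fixed
$g$, the gap between the two cases exceeds $\kappa-\eps$.
\end{IEEEproof}

\section{Mutual information in the high SNR regime}

Minimum distance was used in \cite{pp} as a proxy for mutual information.
The relation can be made quantitative for the program {\tt MinPowerMI},
which for a white constellation is
\[
\min_\Prec\ \Vert\Prec\Vert^2\quad\text{s.t.}\quad
I(\mb s;\mb y)\geq\ln L-L^{-2}.
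\]
We use the classical pairwise bounds on the equivocation.

\begin{lem}\label{lem:mi}
Let $L\geq36$, and let $d$ be the received squared minimum distance of a
precoder. The precoder is feasible if $d\geq24\ln L$, and only if
$d\geq2\ln L$.
\end{lem}
\begin{IEEEproof}
Let $\Lambda_{\mb s'}$ be the likelihood ratio of $\mb s'$ to the
transmitted point $\mb s$. Then
\[
\ln L-I(\mb s;\mb y)=
\Esp\ln\Big(1+\sum_{\mb s'\neq\mb s}\Lambda_{\mb s'}\Big).
\]
Given $\mb s$, the mean of $\sqrt{\Lambda_{\mb s'}}$ is at most
$\exp(-d/8)$. Since $\ln(1+x)\leq\sqrt x$ and the square root is
subadditive, the right side is at most $L\exp(-d/8)$. This proves
sufficiency.

For a closest pair, $\Lambda_{\mb s'}\geq1$ has conditional probability at
least $Q(\sqrt d/2)\geq\exp(-d/4)/4$, where $Q$ is the Gaussian tail. The
right side is thus at least $\exp(-d/4)/(6L)$. Feasibility forces
$d\geq4\ln(L/6)\geq2\ln L$.
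\end{IEEEproof}

\begin{cor}\label{cor:mi}
For $L\geq36$, an algorithm with ratio $\alpha$ for one of
{\tt MaxMinDist} and {\tt MinPowerMI} gives an algorithm with ratio
$12\alpha$ for the other. Hence the ratios given by Propositions
\ref{prp:blind} and \ref{prp:energy}, and the bounds of Corollaries
\ref{cor:binary} and \ref{cor:general}, hold for {\tt MinPowerMI} up to this
factor.
\end{cor}
\begin{IEEEproof}
By Lemma \ref{lem:mi}, the least feasible power lies between
$2\ln L/d^\star$ and $24\ln L/d^\star$. In one direction, rescale the
returned precoder so that $d=24\ln L$. In the other, rescale it to unit
power.
\end{IEEEproof}

\section{Conclusion}

For explicitly listed constellations, and unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial time ratio for
minimum distance precoding is determined by waterfilling, up to an
arbitrarily small power of $L$. It is $\Gamma(L^2)/\Gamma(L)$ for white
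binary constellations of relative distance at least $1/4$, and $\Gamma(L)$
for arbitrary white constellations. For square channels with gain spread at
most $\kappa$, the threshold is exactly $\kappa$ unless
$\mathrm P=\mathrm{NP}$. These are worst case statements, and they do not
cover a prescribed product alphabet such as uncoded QAM. We have not
determined whether the factor $\Gamma(L^\eps)$ in Corollary
\ref{cor:general} can be removed on all channels, or whether Algorithm
\ref{alg:code} can be derandomized.

\end{document}
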